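# Magnitude Distance Between Random Samples: A Boundary Law and a Sharp Detection Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnitude distance compares two finite subsets of $\mathbb R^D$ at a scale $t$, and has been proposed as a way to compare the distributions they come from. We determine what it measures for samples of size $n$ from positive densities on a smooth domain, for every $D\ge2$ and all scales from constant to $o(n^{1/D})$. We first find the exact asymptotic error with which the magnitude of a sample approximates that of its support, and prove a central limit theorem. At a fixed scale the error has order $n^{-1/D}$, and its leading term involves the density only on the boundary. We then show that differences in the interior become detectable exactly at $t\asymp n^{1/(2D)}$. The power of the permutation test based on magnitude distance tends to its level below this scale, tends to one above it, and follows a Gaussian curve at the threshold. Finally, at fixed scales, the large-batch generative loss is not minimized by the data distribution.

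## 1 Introduction

Torkamani, Gouk and Sarkar (2026) introduced the *magnitude distance*
$$d^t(X,Y)=2\operatorname{Mag}_{X\cup Y}(t)-\operatorname{Mag}_X(t)-\operatorname{Mag}_Y(t)$$
between finite sets $X,Y\subset\mathbb R^D$. They train generative models with it, suggest it for hypothesis testing, and give empirical advice on choosing $t$. All three rest on a question their paper leaves open. When $X$ and $Y$ are random samples, what does $d^t(X,Y)$ reveal about the two distributions, and at which scales?

The magnitude of a growing sample converges to the magnitude of its support. For distributions with a common compact support, $d^t$ therefore tends to zero at fixed $t$, and all the information lies in the error of this convergence. We compute the error and its fluctuations. For samples of size $n$ from densities that differ only away from the boundary, the outcome is as follows.

| Scale | Leading term of $d^t$ comes from | Limiting power at level $\alpha$ |
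|---|---|---|
| $t\ll n^{1/(2D)}$ | the boundary | $\alpha$ |
| $t\sim\tau n^{1/(2D)}$ | the boundary | strictly between $\alpha$ and $1$ |
| $n^{1/(2D)}\ll t\ll n^{1/(D+1)}$ | the boundary | $1$ |
| $n^{1/(D+1)}\ll t\ll n^{1/D}$ | the interior | $1$ |

The contributions are these:

- In Section 4, Theorem 4.2 gives the rate and the constant for the convergence of the magnitude of a sample. Theorem 4.3 gives its Gaussian fluctuations.
- In Section 5, Corollary 5.1 identifies the leading term of magnitude distance. Theorem 5.2, the main result, gives the limiting power of the permutation test.
- In Section 6, Corollary 6.1 finds all minimizers of the limiting generative loss. The data density is not one of them.

The proofs are in the appendices. None of them assumes nonnegative weights.

## 2 Related Work

### 2.1 Magnitude of Euclidean Sets

Magnitude is due to Leinster (2013). Meckes (2013) proved that magnitudes of increasingly dense finite subsets converge to the magnitude of the compact set, without a rate. Meckes (2015) gave the variational description used here. Barceló and Carbery (2018), Gimperlein and Goffeng (2021), and Gimperlein, Goffeng and Louca (2022) studied the magnitude of a whole domain through boundary value problems. Pendyala (2026) proved Hausdorff continuity at finite sets. Bunch et al. (2021) used the weights of a point cloud to detect its boundary. To our knowledge, neither a sharp rate nor a limit law for the magnitude of a random sample was known for $D\ge2$.

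### 2.2 Kernel Methods with Random Points

Maximum mean discrepancy with the same exponential kernel separates all distributions at any fixed scale (Gretton et al., 2012). Theorem 5.2 shows that inverting the kernel matrix changes this. Krieg and Sonnleitner (2020) found the order of the error of Sobolev approximation and integration from random points. The magnitude error is a squared quadrature error of this kind, but for a functional that is singular along the boundary, and we need constants and fluctuations as well as orders.

### 2.3 Boundary Layers and Stabilization

Our iteration over scales follows the approach of Avellaneda and Lin (1987), developed for rough boundaries by Gérard-Varet (2009) and Higaki, Prange and Zhuge (2021), among others. Here the operator has order $D+1$, is nonlocal when $D$ is even, and has no maximum principle. We treat it by half-space factorization (Eskin, 1981; Grubb, 2015).

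On the probabilistic side we use add-one costs (Penrose and Yukich, 2001), the block argument of Trinh (2019), and a fourth-moment device of Last, Peccati and Schulte (2016). The variance has the surface order studied by Yukich (2015). Comparing independent permutations goes back to Hoeffding (1952).

## 3 Preliminaries

Fix $D\ge2$ and put
$$s=\tfrac{D+1}2,\qquad A=(1-\Delta)^s,\qquad c_0=\Big(\int_{\mathbb R^D} e^{-|x|}dx\Big)^{-1}.$$
The Sobolev space $H^s(\mathbb R^D)$ with norm $\|h\|^2=c_0\langle Ah,h\rangle$ has reproducing kernel $e^{-|x-y|}$ and embeds in $C^{1/2}$. For compact $F$, Meckes (2015) shows that
$$\operatorname{Mag}(F)=\min\{\|h\|^2:h=1\text{ on }F\}.$$
The minimizer $h_F$ is orthogonal to $V_F=\{v\in H^s:v|_F=0\}$. For finite $F$ it equals $\sum_{x\in F}w_F(x)e^{-|\cdot-x|}$, where $w_F$ is the weighting. We write $g_F=1-h_F$ and $\operatorname{Mag}_F(t)=\operatorname{Mag}(tF)$.

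Throughout, $K$ is the closure of a bounded $C^\infty$ domain, $\nu$ is its outward normal, and $\rho(x)=\operatorname{dist}(x,\partial K)$. A *density* is a continuous, strictly positive probability density on $K$. The sets $X_n,Y_n$ are independent i.i.d. samples of size $n$ from densities $p,q$.

The scale $t=t_n$ may depend on $n$. With $\delta=n^{-1/D}$ and $\varepsilon=t\delta$, we always assume
$$t\ge t_0>0,\qquad \varepsilon\to0.\tag{1}$$
Two sequences recur:
$$b_n=t^D\varepsilon^{D+1},\qquad \sigma_n=t^D\delta^{s},\qquad\text{so that}\qquad b_n/\sigma_n=\big(t\,n^{-1/(2D)}\big)^{D+1}.\tag{2}$$
They will be the sizes of the interior signal and of the boundary noise.

## 4 Magnitude of a Random Sample

The shape of $K$ enters through one function on its boundary.

**Proposition 4.1.** *For $t>0$ and $y\in\partial K$, the limit*
$$a_t(y)=\Gamma(s+1)\lim_{\ell\downarrow0}\ell^{-s}g_{tK}\big(ty+\ell\nu(y)\big)$$
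*exists. With $a_\infty=1$, it is continuous on $(0,\infty]\times\partial K$. There is no $t$ for which $a_t$ vanishes identically.*

For the unit ball in $\mathbb R^3$, for example, $h_{tK}(x)=e^{t-|x|}(1+t-t^2/|x|)$ outside $tK$, so $a_t=1+2/t$.

**Theorem 4.2.** *There are $c_1,c_2>0$, depending only on $D$, such that with*
$$\mathcal E_n(p)=c_1t^D\delta\int_{\partial K}a_t^2\,p^{-1/D}+c_2b_n\int_Kp^{-1-1/D}$$
*we have*
$$\frac{\operatorname{Mag}_K(t)-\operatorname{Mag}_{X_n}(t)}{\mathcal E_n(p)}\to1\quad\text{in }L^2.$$

The boundary term dominates when $t\ll n^{1/(D+1)}$, and the interior term dominates when $t\gg n^{1/(D+1)}$.

**Theorem 4.3.** *There is $c_3>0$, depending only on $D$, such that for $t=O(n^{1/(D+1)})$,*
$$\frac{\operatorname{Mag}_{X_n}(t)-\mathbb E\operatorname{Mag}_{X_n}(t)}{\sigma_n\big(c_3\int_{\partial K}a_t^4\,p^{-1-1/D}\big)^{1/2}}\Rightarrow N(0,1).$$

## 5 Properties of Magnitude Distance

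### 5.1 The Leading Term

**Corollary 5.1.** *In $L^1$,*
$$\frac{d^t(X_n,Y_n)}{\mathcal E_n(p)+\mathcal E_n(q)-2\mathcal E_n(p+q)}\to1.$$
*In particular, for fixed $t$,*
$$n^{1/D}d^t(X_n,Y_n)\to c_1t^D\int_{\partial K}a_t^2\Big(p^{-1/D}+q^{-1/D}-2(p+q)^{-1/D}\Big).$$

### 5.2 The Detection Threshold

An interior difference that is absent from the leading term can still be detected if it exceeds the noise. Let $\hat\pi$ be the fraction of splittings of $X_n\cup Y_n$ into two $n$-point sets whose magnitude distance is at least $d^t(X_n,Y_n)$. The *permutation test* of level $\alpha\in(0,1)$ rejects the hypothesis $p=q$ when $\hat\pi\le\alpha$. The normalized distance $\tilde d^t=d^t/\operatorname{Mag}_{X\cup Y}(t)$ gives the same test.

Let $\Phi$ be the standard normal distribution function. Put $\bar p=(p+q)/2$ and
$$I(p,q)=\int_K\Big(p^{-1-1/D}+q^{-1-1/D}-2\bar p^{\,-1-1/D}\Big).$$
By strict convexity, $I(p,q)>0$ unless $p=q$.

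**Theorem 5.2.** *Let $p\ne q$. There is $c_4>0$, depending only on $D$, such that the following hold.*

*(a) Suppose that $p-q=o(\rho^{(D-1)/2})$ as $\rho\to0$, as happens when $p=q$ near $\partial K$. If $t\,n^{-1/(2D)}\to\tau\in[0,\infty]$, then*
$$\mathbb P(\hat\pi\le\alpha)\to\Phi\left(\Phi^{-1}(\alpha)+\frac{c_4\,\tau^{D+1}I(p,q)}{\big(\int_{\partial K}p^{-1-1/D}\big)^{1/2}}\right).$$
*The limit is $\alpha$ when $\tau=0$, and is $1$ when $\tau=\infty$.*

*(b) The power tends to $1$ whenever $\liminf t\,n^{-1/(D+1)}>0$. It also tends to $1$ if $p\ne q$ somewhere on $\partial K$ and $t$ exceeds a constant depending only on $K$.*

So no scale chosen independently of the sample size gives a test that is consistent against all alternatives.

## 6 Application: Generative Modelling

The MagGN model of Torkamani et al. is trained on a sum of normalized distances at fixed scales $t_1,\dots,t_k$. Let $p$ be the data density and $q$ the model density.

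**Corollary 6.1.** *The limit*
$$L(q)=\lim_{n\to\infty}n^{1/D}\sum_{i=1}^k\mathbb E\,\tilde d^{t_i}(X_n,Y_n)$$
*exists and depends on $q$ only through $q|_{\partial K}$. A density $q$ minimizes $L$ if and only if $q=\theta_Dp$ at every boundary point where some $a_{t_i}$ is nonzero, where*
$$\theta_D=\big(2^{D/(D+1)}-1\big)^{-1}>1.$$
*In particular $p$ is not a minimizer, and there are minimizers whose total variation distance from $p$ is arbitrarily close to $1$.*

## 7 Conclusion

At a fixed scale, magnitude distance between large samples is governed by a boundary layer of width $n^{-1/D}$. Interior differences rise above the noise of that layer at $t\asymp n^{1/(2D)}$, and above its mean at $t\asymp n^{1/(D+1)}$.

The results assume fixed $D$ and densities bounded below on a common smooth support. They do not address the regime in which $D$ grows with $n$. Pairs that agree on $\partial K$ to lower order than in Theorem 5.2(a) are covered only by part (b). The constants $c_1,\dots,c_4$ are expressed through expectations over Poisson processes, and we do not evaluate them in closed form.

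## A Proofs: Regularity of the Potential

Positive constants $C,c,\gamma$ may change from line to line. Write $\langle x\rangle=(1+|x|^2)^{1/2}$, let $B_\ell$ be the ball of radius $\ell$ about $0$, and put
$$\omega=\langle x\rangle^{-2D-1},\quad \mathbb H=\{x_D\le0\},\quad U=\frac{(x_D)_+^s}{\Gamma(s+1)},\quad A_r=(r^2-\Delta)^s\quad(0\le r\le1).$$

Fix $\chi\in C_c^\infty$ equal to $1$ near $0$. Split $A_r=A_r'+k_r*$, where $\hat k_r=\chi(\xi)(r^2+|\xi|^2)^s$. Decompose $\hat k_r$ dyadically, with lowest piece $|\xi|\lesssim r$. The piece at frequency $\kappa$ has kernel $O(\kappa^{2D+1}\langle\kappa x\rangle^{-N})$ for every $N$, as do its derivatives. Summing gives $|\partial^\beta k_r|\le C_\beta\omega$, uniformly in $r$. Hence $|A_r\varphi|\le C_\varphi\omega$ for Schwartz $\varphi$, and $A_ru$ is defined by duality whenever $\omega u\in L^1$.

**Definition A.1.** For closed $F$ and a constant $f$, an *$(r,f,F)$-solution* is a function $u$ with $\omega u\in H^s\cap L^1$ and $u|_F=0$, such that $\langle A_ru-f,\varphi\rangle=0$ for all compactly supported $\varphi\in V_F$.

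For compact $F$, the function $g_F$ is a $(1,1,F)$-solution. If $u$ is an $(r,f,F)$-solution and $r\ell\le1$, then $u(\ell\,\cdot)$ is an $(r\ell,\ell^{2s}f,F/\ell)$-solution.

**Lemma A.2.** *Every $(r,f,F)$-solution satisfies*
$$\|\omega u\|_{H^s}+\|\omega(A_ru-f)\|_{H^{-s}}\le C(\|\omega u\|_{L^1}+|f|).$$
*If $r=1$, then also $\|u\|_\infty\le C|f|$. The constants depend only on $D$.*

*Proof.* Let $\lambda$ be $\omega$ or $\omega/\langle x\rangle$, and put $v=\lambda u$. The symbols of $A_r'$ are bounded in $S^{2s}_{1,0}$ and differ from that of $A$ by order $2s-2$. Conjugation by a power of $\langle x\rangle$ changes such an operator by order $2s-1$. Thus
$$\lambda(A_ru-f)=A(v-Sv-\phi),\qquad \phi=A^{-1}\big(\lambda(f-k_r*u)\big),\tag{3}$$
where $S$ has symbol bounded in $S^{-1}_{1,0}$. Since $\|\omega\,\omega(\cdot-y)\|_{L^2}\le C\omega(y)$, we have $\|\phi\|_{H^j}\le C_j(\|\omega u\|_{L^1}+|f|)$ for every $j$.

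The function $v$ is an $H^s$-limit of compactly supported elements of $V_F$, so the left side of (3) annihilates it. Therefore $\|v\|_{H^s}\le C\|v\|_{H^{s-1}}+\|\phi\|_{H^s}$. Use $\|v\|_{H^{s-1}}\le\eta\|v\|_{H^s}+C_\eta\|v\|_{L^1}$ with $\eta$ small, and then (3) again. This gives the first claim.

For $r=1$, take $\lambda=\omega(\eta(x-x_0))$ instead. The symbol of $\lambda A\lambda^{-1}-A$ is $O(\eta)$ in $S^{2s-1}_{1,0}$. The same test gives $\|\lambda u\|_{H^s}\le C\eta\|\lambda u\|_{H^s}+C_\eta|f|$. Fixing $\eta$ small yields $|u(x_0)|\le C|f|$. ∎

**Compactness.** Let $u_n$ be $(r_n,f_n,F_n)$-solutions with $(r_n,f_n)\to(r,f)$. Suppose that $\|\omega u_n\|_{L^1}$ is bounded and that $\lim_{L\to\infty}\limsup_n\int_{|x|>L}\omega|u_n|=0$. By Lemma A.2, along a subsequence $u_n\to u$ locally uniformly, $\omega u_n\to\omega u$ in $L^1$, and $A_{r_n}u_n\to A_ru$ weakly in $H^{-s}_{\rm loc}$. If $F_n$ eventually agrees with $F$ on each ball, then $u$ is an $(r,f,F)$-solution.

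Define
$$T_u(\ell)=\int|u(x)|\max(\ell,|x|)^{-2D-1}dx.$$
Lemma A.2 applied to $u(\ell\,\cdot)$ gives, for $r\ell\le1$,
$$\|u(\ell\,\cdot)\|_{C^{1/2}(B_2)}\le C\ell^{2s}(T_u(\ell)+|f|).\tag{4}$$

**Lemma A.3 (interior estimate).** *Let $u$ be an $(r,f,F)$-solution, let $0<\ell_0\le\ell_1$, and let $r\ell_1\le1$. Suppose that for $\ell\in(\ell_0,\ell_1]$ every point of $B_\ell$ is within $\sqrt{\ell_0\ell}$ of $F$. Then, for $\ell\in[\ell_0,\ell_1]$,*
$$T_u(\ell)\le T_u(\ell_1)+C(\ell_0/\ell)^{1/4}(T_u(\ell_1)+|f|).$$

*Proof.* Since $u$ vanishes on $F$, (4) gives
$$T_u(\ell/2)-T_u(\ell)\le C\ell^{-2s}\sup_{B_\ell}|u|\le C(\ell_0/\ell)^{1/4}(T_u(\ell)+|f|).$$
The factors $(\ell_0/\ell)^{1/4}$ have bounded sum over dyadic $\ell\ge\ell_0$. Iterating shows that $T_u(\ell)+|f|\le C(T_u(\ell_1)+|f|)$. Summing the increments then gives the claim. ∎

Say that $F$ is *within $\eta$ of $\mathbb H$ on $B_L$* if each point of $F\cap B_L$ is within $\eta$ of $\mathbb H$, and each point of $\mathbb H\cap B_L$ is within $\eta$ of $F$.

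**Lemma A.4.** *Let $u$ be an $(r,f,F)$-solution with $|u|\le\langle x\rangle^s$ and $|f|\le1$. Suppose that $F$ is within $\eta\le1/2$ of $\mathbb H$ on $B_{1/\eta}$. Then, for some $a\in\mathbb R$,*
$$|u(x)-aU(x)|\le C(|x|^{s+1/2}+\eta^\gamma)\qquad(x\in B_1).$$

*Proof.* The $a$ found below is bounded, so a translation by $\eta e_D$ changes the conclusion by $O(\eta)$. After translating and doubling $\eta$, we may therefore assume $F\cap B_{1/\eta}\subset\mathbb H$.

Use (3) with $\lambda=\omega/\langle x\rangle$, and call its left side $\mu$. Then $\mu$ is supported in $F$, and Lemma A.2 gives $\|\langle x\rangle v\|_{H^s}+\|\langle x\rangle\mu\|_{H^{-s}}\le C$. Cutting off at radius $1/\eta$ yields
$$\mu=\mu'+\mu'',\qquad\operatorname{supp}\mu'\subset\mathbb H,\qquad\|\mu''\|_{H^{-s}}\le C\eta.$$
On $\mathbb H$ we have $|v|\le C\eta^{1/2}$, by Hölder continuity inside $B_{1/\eta}$ and by decay outside. As $\|v\|_{L^1}\le C$, it follows that $\|v\|_{L^2(\mathbb H)}\le C\eta^{1/4}$. Extend $v|_{\mathbb H}$ to a function $v''$ by an operator bounded on both $L^2$ and $H^s$. By interpolation,
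$$v=v'+v'',\qquad v'\in V_{\mathbb H},\qquad\|v''\|_{H^{s-1/4}}\le C\eta^\gamma.$$

Write $x=(x',x_D)$, let $\Theta=(1-\Delta_{x'})^{1/2}$, and put $\Xi_\pm=\Theta\pm\partial_D$. Then $A=\Xi_-^s\Xi_+^s$. Powers of $\Xi_+$ preserve support in $\{x_D\ge0\}$, and powers of $\Xi_-$ preserve support in $\mathbb H$. Set
$$P=\Xi_+^{-s}\,1_{\{x_D>0\}}\,\Xi_+^s.$$
This operator is bounded on $H^s$ and on $H^{s-1/4}$, because the indicator is a multiplier on $L^2$ and on $H^{-1/4}$. Also $Pv'=v'$ and $PA^{-1}\mu'=0$. Hence (3) gives
$$v=P(Sv+\phi)+e,\qquad e=(1-P)v''+PA^{-1}\mu'',\qquad\|e\|_{H^{s-1/4}}\le C\eta^\gamma.$$

Define $v_0=v$ and $v_{j+1}=P(Sv_j+\phi)$. By induction, $v-v_j$ is $O(\eta^\gamma)$ in $H^{s-1/4}\subset L^\infty$ for each fixed $j$.

Let $H^{m,j}$ have norm $\|\Theta^j\cdot\|_{H^m}$. The operator $P$ commutes with $\Theta$. Commuting tangential derivatives through $S$ shows that $S$ maps $H^{s,j}$ to $H^{s+1,j}\subset H^{s,j+1}$. So $v_j$ is bounded in $H^{s,j}$, and $z=\Xi_+^s(Sv_D+\phi)$ is bounded in $H^{1,D}\subset C^{1/2}(\mathbb R;H^D(\mathbb R^{D-1}))$. Finally,
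$$v_{D+1}(x)=\frac1{\Gamma(s)}\int_0^{(x_D)_+}\theta^{s-1}\big[e^{-\theta\Theta}z(\cdot,x_D-\theta)\big](x')\,d\theta.$$
By Sobolev embedding in $x'$, the bracket is $z(0)+O(|x|^{1/2})$. As $\lambda=1+O(|x|^2)$, we may take $a=z(0)$. ∎

**Lemma A.5 (boundary estimate).** *Let $u$ be an $(r,f,F)$-solution with $|u|\le\langle x\rangle^s$ and $|f|\le1$, and let $0\le\ell_0\le1$. Suppose that for $\ell\in(\ell_0,1]$ the set $F$ is within $C_0(\sqrt{\ell_0\ell}+\ell^2)$ of $\mathbb H$ on $B_\ell$. Then there is $a$ with $|a|\le C$ such that*
$$\sup_{B_\ell}|u-aU|\le C\ell^s(\ell_0/\ell+\ell)^\gamma\qquad(\ell_0\le\ell\le1,\ \ell>0).$$
*The constants depend only on $D$ and $C_0$.*

*Proof.* Put $\theta(\ell)=\ell_0/\ell+\ell$ and $N(\ell)=1+\sup_{L\ge\ell}L^{-s}\sup_{B_L}|u|$. We claim that for each $\ell$ there is $a_\ell$ with
$$\sup_{B_\ell}|u-a_\ell U|\le CN(\ell)\,\ell^s\,\theta(\ell)^\gamma.\tag{5}$$
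If $\theta=\theta(\ell)$ is not small, take $a_\ell=0$.

If $\theta$ is small, the hypothesis at radius $\ell\theta^{-1/4}$ shows that $F/\ell$ is within $2C_0\theta^{3/8}\le\theta^{1/4}$ of $\mathbb H$ on $B_{\theta^{-1/4}}$. Let $\kappa=\theta^{\gamma_1}$ with $\gamma_1\le1/2$, and let $L=\ell/\kappa$. Then $\theta(L)\le\theta^{1/2}$. By the same observation at scale $L$, Lemma A.4 applies to $u(L\,\cdot)/(L^sN(\ell))$ with $\eta=\theta^{1/8}$. Its conclusion on $B_\kappa$ bounds the left side of (5) by
$$CN(\ell)\,\ell^s\big(\kappa^{1/2}+\kappa^{-s}\theta^{\gamma/8}\big).$$
A small enough $\gamma_1$ gives (5), with a new $\gamma$.

Since $U$ is homogeneous of degree $s$, (5) implies $N(\ell/2)\le(1+C\theta(\ell)^\gamma)N(\ell)$. The numbers $\theta(\ell)^\gamma$ have bounded sum over dyadic $\ell\in[\ell_0,1]$, so $N\le C$ on this range. Then (5) gives $|a_\ell|\le C$, and $|a_\ell-a_{\ell'}|\le C\theta(\ell)^\gamma$ for $\ell'\ge\ell_0$ in $[\ell/2,\ell]$. Take $a=a_{\sqrt{\ell_0}}$, or $a=\lim_{\ell\downarrow0}a_\ell$ if $\ell_0=0$. Summing a geometric series gives $|a_\ell-a|\le C\theta(\ell)^\gamma$. ∎

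## B Proofs: The Boundary Coefficient and the Cost of One Point

By Lemma A.2, each closed set $F$ has at most one $(1,1,F)$-solution, and it is bounded by $C$. We call it $g_F$. For locally finite $F$ it exists, as the limit of $g_{F\cap B_L}$. For the half-space, the factorization of $A$ shows that
$$g_{\mathbb H}(x)=\frac1{\Gamma(s)}\int_0^{(x_D)_+}\theta^{s-1}e^{-\theta}d\theta=U(x)+O(|x|^{s+1}).$$

Say that $F\subset G$ is *$\ell_0$-dense in $G$ at $x$* if, for every $\ell>\ell_0$, each point of $G\cap(x+B_\ell)$ is within $\sqrt{\ell_0\ell}$ of $F$.

For $y\in\partial K$, let $G(t,y)$ be $t(K-y)$, rotated so that $\nu(y)=e_D$. Put $G(\infty,y)=\mathbb H$. If $F$ is $\ell_0$-dense in $G(t,y)$ at $0$ and $\ell_0\le1$, then Lemma A.5 applies to a fixed multiple of $g_F$, uniformly in $t\ge t_0$ and $y$. It gives a number $a(F)$ with
$$|g_F(x)|\le C\max(\ell_0,|x|)^s,\qquad\sup_{B_\ell}|g_F-a(F)U|\le C\ell^s(\ell_0/\ell+\ell)^\gamma\quad(\ell_0\le\ell\le1).\tag{6}$$
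Taking $F=G(t,y)$ and $\ell_0=0$ shows that $a_t(y)$ exists and equals $a(G(t,y))$. Also $a(\mathbb H)=1$.

**Lemma B.1.** *Let $(t_n,y_n)\to(t,y)$ in $[t_0,\infty]\times\partial K$. Let $F_n$ be locally finite or equal to $G(t_n,y_n)$. If $F_n$ is $\ell_n$-dense in $G(t_n,y_n)$ at $0$ and $\ell_n\to0$, then $a(F_n)\to a_t(y)$.*

*Proof.* Choose the rotations to converge, and let $G=G(t,y)$. Any subsequential limit of $g_{F_n}$ vanishes on $G$, by equicontinuity. It satisfies the equation against $C_c^\infty(G^c)$, which is dense in $V_G$ because $\partial G$ is smooth. Hence $g_{F_n}\to g_G$ locally uniformly. Evaluate (6) at $\ell e_D$, let $n\to\infty$, and then let $\ell\to0$. ∎

*Proof of Proposition 4.1.* Existence and continuity have just been shown. Suppose that $a_t\equiv0$, and write $G=tK$ and $h=h_G$.

We use Theorem 4 of Grubb (2015). If $\Omega$ is bounded and smooth, $u\in H^s$ is supported in $\overline\Omega$, and $(Au)|_\Omega\in C^\infty(\overline\Omega)$, then near $\partial\Omega$ the function $u|_\Omega$ is $\operatorname{dist}(\cdot,\partial\Omega)^s$ times an element of $C^\infty(\overline\Omega)$.

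Apply this to $\varphi g_G$, where $\varphi\in C_c^\infty$ equals $1$ near $G$, and $\Omega$ is a large open ball minus $G$. The hypothesis holds because $(1-\varphi)g_G$ is smooth by ellipticity. The smooth factor vanishes on $\partial G$, since $a_t\equiv0$. Hence $h\in H^{s+1}_{\rm loc}$. As $Ah$ has compact support, $h\in H^{s+1}$.

Now $\partial_1h\in V_G$, because $h$ is constant on $G$. Also $\partial_1h\perp V_G$, because $A\partial_1h=0$ off $G$. So $\partial_1h=0$, which is impossible for a nonzero $h\in L^2$. ∎

For finite $F$ and $x\notin F$, put $\nabla(x,F)=\operatorname{Mag}(F\cup\{x\})-\operatorname{Mag}(F)$. By orthogonality,
$$\nabla(x,F)=\min\{\|v\|^2:v\in V_F,\ v(x)=g_F(x)\},$$
with minimizer $h_{F\cup\{x\}}-h_F$. Pairing the minimizer with $h_{F\cup\{x\}}$ gives
$$\nabla(x,F)=g_F(x)\,w_{F\cup\{x\}}(x)=-c_0\,g_F(x)\,(Ag_{F\cup\{x\}})(\{x\}),\tag{7}$$
where the last factor is the point mass at $x$. For $0<\ell\le1$ we also have
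$$\frac{g_F(x)^2}{2\operatorname{dist}(x,F)}\le\nabla(x,F)\le C\ell^{2D+1}\big(T_{g_F(x+\cdot)}(\ell)+1\big)^2.\tag{8}$$

The lower bound follows from $|v(x)-v(y)|^2\le2|x-y|\,\|v\|^2$. For the upper bound, use a bump of height $g_F(x)$ and radius $d=\min(\ell,\operatorname{dist}(x,F))$. Its squared norm is at most $Cg_F(x)^2/d$, and (4) gives $|g_F(x)|\le C(d/\ell)^{1/2}\ell^{2s}(T_{g_F(x+\cdot)}(\ell)+1)$.

For locally finite $F$, define $\nabla$ by the last expression in (7). Then (8) persists, by approximation with $F\cap B_L$.

**Lemma B.2 (blow-up).** *Let $\varepsilon_n\to0$ and $R\ge1$. Let $F_n$ be locally finite and $R\varepsilon_n$-dense in $G_n$ at $0$. Suppose that $F_n/\varepsilon_n$ eventually agrees on each ball with a locally finite set $\mathcal P$.*

*(a) Let $G_n=G(t_n,y)$ with $t_n\to t\in[t_0,\infty]$, and let $\mathcal P$ be $R$-dense in $\mathbb H$ at $0$. There is a unique $(0,0,\mathcal P)$-solution $W_{\mathcal P}$ equal to $U+o(|x|^s)$ at infinity. For $x\in\operatorname{int}\mathbb H\setminus\mathcal P$,*
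$$\varepsilon_n^{-D}\nabla(\varepsilon_nx,F_n)\to a_t(y)^2\,\xi(x,\mathcal P),\qquad\xi(x,\mathcal P)=-c_0W_{\mathcal P}(x)\,(A_0W_{\mathcal P\cup\{x\}})(\{x\}).$$

*(b) Suppose that $G_n$ eventually contains each ball. There is a unique $(0,1,\mathcal P)$-solution $W'_{\mathcal P}$. For $x\notin\mathcal P$ we have $\varepsilon_n^{-2D-1}\nabla(\varepsilon_nx,F_n)\to\xi'(x,\mathcal P)$, where $\xi'$ is defined from $W'$ as $\xi$ is from $W$.*

*Proof.* (a) Let $u$ be the difference of two such solutions. Then $|L^{-s}u(Lx)|\le o(1)\langle x\rangle^s$ as $L\to\infty$. Lemma A.5 with $\ell_0=R/L$ gives $\sup_{B_k}|u|\le o(1)k^s$ for each fixed $k\ge R$. So $u=0$.

The function $u_n=\varepsilon_n^{-s}g_{F_n}(\varepsilon_n\cdot)$ is an $(\varepsilon_n,\varepsilon_n^s,F_n/\varepsilon_n)$-solution. By (6),
$$|u_n|\le C\max(R,|x|)^s,\qquad\sup_{B_L}|u_n-a(F_n)U|\le CL^s(R/L+\varepsilon_nL)^\gamma\quad(R\le L\le1/\varepsilon_n).$$
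By compactness and Lemma B.1, its subsequential limits are $(0,0,\mathcal P)$-solutions equal to $a_t(y)U+o(|x|^s)$.

The choice $F_n=\varepsilon_n\mathcal P$, $t_n=\infty$ proves that $W_{\mathcal P}$ exists and depends measurably on $\mathcal P$. In general, uniqueness gives $u_n\to a_t(y)W_{\mathcal P}$. The same argument applies to $F_n\cup\{\varepsilon_nx\}$. The point mass at $x$ converges, because it can be read off with a fixed test function. Rescaling (7) finishes the proof.

(b) Here $\mathcal P$ is $R$-dense in $\mathbb R^D$ at $0$. For the difference $u$ of two solutions, Lemma A.3 gives $T_u(R)\le CT_u(L)\to0$ as $L\to\infty$. This proves uniqueness.

The function $u_n=\varepsilon_n^{-2s}g_{F_n}(\varepsilon_n\cdot)$ is an $(\varepsilon_n,1,F_n/\varepsilon_n)$-solution. For $R\le L\le1/\varepsilon_n$, Lemma A.3 gives
$$T_{u_n}(L)=T_{g_{F_n}}(\varepsilon_nL)\le T_{g_{F_n}}(1)+C(R/L)^{1/4}.$$
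The first term on the right tends to $0$, since $g_{F_n}\to0$ boundedly and locally uniformly. So compactness applies, and we conclude as in (a). ∎

By uniqueness, $\xi$ is invariant under horizontal translations of $(x,\mathcal P)$, and $\xi'$ under all translations. For $k>0$,
$$\xi(kx,k\mathcal P)=k^D\xi(x,\mathcal P),\qquad\xi'(kx,k\mathcal P)=k^{2D+1}\xi'(x,\mathcal P).\tag{9}$$

## C Proofs: Magnitude of a Random Sample

For finite $Z\subset K$, write $M(Z)=\operatorname{Mag}_Z(t)$ and $\nabla_xM(Z)=M(Z\cup\{x\})-M(Z)$. A cutoff function shows that $M\le Ct^D$. It suffices to prove each limit along subsequences, so we assume $t\to t_\infty\in[t_0,\infty]$. Put
$$\psi(x)=(1+\rho(x)/\delta)^{-D-1}+\varepsilon^{D+1}.$$

**Lemma C.1.** *Let $Z$ be a Poisson process on $K$ of intensity at least $cn$, or a set of at least $cn$ independent points with densities at least $c$. For all $k<\infty$ and $x\in K$,*
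$$\|\nabla_xM(Z)\|_{L^k}\le C_k\,\varepsilon^D\psi(x).$$

*Proof.* Let $R_n(x)$ be the least $R\ge1$ for which $Z$ is $R\delta$-dense in $K$ at $x$, truncated at $1/\varepsilon$. Cover $K\cap(x+B_{2^jR\delta})$ by $C2^{jD/2}$ balls of radius $c2^{j/2}R\delta$ centred in $K$. Only radii up to a constant matter, and each such ball misses $Z$ with probability at most $\exp(-c2^{jD/2}R^D)$. Summing over $j\ge0$ gives
$$\mathbb P(R_n(x)>R)\le Ce^{-cR^D}.\tag{10}$$

Let $y$ be a boundary point nearest to $x$, and set
$$R=\max(R_n(x),R_n(y)),\qquad\ell_0=R\varepsilon,\qquad\ell_1=\min\big(1,\max(\ell_0,t\rho(x))\big).$$
The function $u=g_{tZ}(tx+\cdot)$ satisfies $|u(z)|\le C\max(\ell_1,|z|)^s$. This follows from (6) if $\ell_1<1$, and from boundedness if $\ell_1=1$. So $T_u(\ell_1)\le C\ell_1^{-s}$.

If $\ell_1>\ell_0$, the ball of radius $\ell_1$ about $tx$ lies in $tK$, and Lemma A.3 applies. In every case, then, $T_u(\ell_0)\le C\ell_1^{-s}$. By (8),
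$$\nabla_xM(Z)\le C\ell_0^{2D+1}\ell_1^{-D-1}\le CR^{2D+1}\varepsilon^D\psi(x).$$
Now use (10). ∎

**Changing sample sizes.** Suppose that a sample consists of initial segments of finitely many independent i.i.d. sequences, with lengths of order $n$ that are independent of the points. Add points one at a time and use $\int_K\psi\le C(\delta+\varepsilon^{D+1})$. This shows that changing the lengths by $O(\sqrt n)$ changes $M$ in $L^1$ by $O(e_n)$, where
$$e_n=\sqrt n\,\varepsilon^D(\delta+\varepsilon^{D+1})=\delta^{1/2}\sigma_n+n^{-1/2}b_n.\tag{11}$$
This applies to Poisson, binomial and hypergeometric lengths, which fall below half their means with exponentially small probability. Always $e_n=o(\sigma_n+b_n)$. If $t=O(n^{1/(D+1)})$, then $\varepsilon^{D+1}=O(\delta)$ and $e_n=o(\sigma_n)$.

**Local limits.** Let $\lambda$ be continuous and positive on $K$. Let $Z$ be Poisson of intensity $n\lambda$, or let $Z=X_n$ and $\lambda=p$. For $y\in K$, the blown-up sample $(Z-y)/\delta$ converges in total variation on each ball to a Poisson process $\mathcal P$ of intensity $\lambda(y)$. This process lives on $\mathbb H$, after rotation, if $y\in\partial K$, and on $\mathbb R^D$ otherwise. Take any coupling in which the two agree on each fixed ball with probability tending to $1$.

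**Lemma C.2.** *Under this coupling, in every $L^k$ with $k<\infty$,*
$$\varepsilon^{-D}\nabla_{y-\delta z\nu(y)}M(Z)\to a_{t_\infty}(y)^2\,\xi(-ze_D,\mathcal P)\qquad(y\in\partial K,\ z>0),$$
$$\varepsilon^{-2D-1}\nabla_yM(Z)\to\xi'(0,\mathcal P)\qquad(y\in\operatorname{int}K,\ t_\infty=\infty).$$

*Proof.* As in (10), $\mathcal P$ is almost surely $R$-dense at $0$ for some $R$. Every subsequence has a further subsequence along which, almost surely, the two sets eventually agree on each ball. For fixed $R$, apply Lemma B.2 to the indices with $R_n(y)\le R$. It shows that the error times $1_{\{R_n(y)\le R\}}$ tends to zero almost surely. By (10), the error tends to zero in probability. Lemma C.1 supplies uniform integrability. ∎

For unit intensity, define $m(z)=\mathbb E\,\xi(-ze_D,\mathcal P)$ and $m'=\mathbb E\,\xi'(0,\mathcal P)$. By (9), at intensity $\lambda$ these expectations become $\lambda^{-1}m(\lambda^{1/D}z)$ and $\lambda^{-2-1/D}m'$.

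**Lemma C.3.** *The numbers $\int_0^\infty m$ and $m'$ are finite and positive. If $m(z)>0$, then $\xi(-ze_D,\mathcal P)$ is not almost surely constant.*

*Proof.* Finiteness follows from Lemmas C.1 and C.2. Passing to the limit in (8) gives $\xi(x,\mathcal P)\ge W_{\mathcal P}(x)^2/(2\operatorname{dist}(x,\mathcal P))$, and likewise for $\xi'$. Since $W'_{\mathcal P}\not\equiv0$, stationarity gives $m'>0$.

Suppose that $W_{\mathcal P}$ vanished on $\mathbb H$. Then $A_0W_{\mathcal P}$ would be smooth in $\operatorname{int}\mathbb H$ and supported on $\mathcal P\subset\operatorname{int}\mathbb H$, hence zero. The Fourier transform of $W_{\mathcal P}$ would be supported at $0$. So $W_{\mathcal P}$ would be a polynomial vanishing on $\mathbb H$, contradicting its growth. Horizontal stationarity now gives $\int m>0$.

For the last claim, let $x=-ze_D$. Suppose that $\mathcal P$ is $R$-dense at $0$ and that every point of $x+B_z$ is within $\eta<z$ of $\mathcal P$. Apply (6), Lemma A.3 and (8) to $\varepsilon\mathcal P$, using the scales $\varepsilon\eta$ and $\varepsilon z$ about $\varepsilon x$. Letting $\varepsilon\to0$ gives $\xi(x,\mathcal P)\le C_{R,z}\eta^{2D+1}$.

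For a fixed large $R$ and every $\eta$, the two conditions hold together with positive probability: split $\mathcal P$ into two independent halves and impose one condition on each. So the essential infimum of $\xi(x,\mathcal P)$ is $0$. ∎

*Proof of Theorem 4.2.* Holding $t$ fixed in the two magnitudes, we claim that
$$\begin{aligned}\mathbb EM(X_{n+1})-\mathbb EM(X_n)&=\int_K\mathbb E\nabla_xM(X_n)\,p(x)\,dx\\&\sim\varepsilon^D\Big(\delta\int_0^\infty m\int_{\partial K}a_t^2p^{-1/D}+\varepsilon^{D+1}m'\int_Kp^{-1-1/D}\Big).\end{aligned}\tag{12}$$
By Proposition 4.1 and Lemma C.3, the last expression has order $\varepsilon^D(\delta+\varepsilon^{D+1})$. Split the integral into three regions.

- On $\rho\le L\delta$, use the coordinates $x=y-\delta z\nu(y)$. Lemmas C.1 and C.2 and dominated convergence give the first term, as $n\to\infty$ and then $L\to\infty$.
- On $L\delta<\rho<1/L$, the integral is at most $C\varepsilon^D(\delta L^{-D}+\varepsilon^{D+1}/L)$.
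- On $\rho\ge1/L$, we have $\psi\le C_L\varepsilon^{D+1}$. If $t_\infty=\infty$, dominated convergence gives the second term. Otherwise $\varepsilon^{D+1}=o(\delta)$, so this region and the second term are both negligible.

This proves (12) along every sequence satisfying (1). Its relative error therefore tends to zero with $\varepsilon$, uniformly in $t\ge t_0$.

For fixed $t$, we have $M(X_k)\uparrow\operatorname{Mag}_K(t)$ almost surely (Meckes, 2013). Summing (12) over sample sizes $k\ge n$ gives $\operatorname{Mag}_K(t)-\mathbb EM(X_n)\sim\mathcal E_n(p)$, with
$$c_1=D\int_0^\infty m,\qquad c_2=\frac D{D+1}\,m'.$$
Finally, the Efron–Stein inequality and Lemma C.1 give
$$\operatorname{Var}M(X_n)\le Cn\varepsilon^{2D}\int_K\psi^2\le C(\sigma_n^2+b_n^2/n).\tag{13}$$
This is $o(\mathcal E_n(p)^2)$, because $s>1$. ∎

For fluctuations we use three facts about a Poisson process $\Pi$ with intensity measure $\mu$ (Last and Penrose, 2017, Chapters 18–20). Let $\Pi^u$ be obtained by keeping each point with probability $u$ and adding an independent process of intensity $(1-u)\mu$. For a square-integrable functional $J$:

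1. $\operatorname{Var}J\le\int\mathbb E(\nabla_xJ)^2\,d\mu$. This is the Poincaré inequality, and it extends (13) to Poisson samples.
2. If that integral is finite, then $\operatorname{Var}J=\int_0^1\int\mathbb E[\nabla_xJ(\Pi)\nabla_xJ(\Pi^u)]\,d\mu\,du$.
3. $\mathbb E[J(\Pi)J(\Pi^u)]=\sum_{j\ge0}u^j\,\mathbb EJ_j^2$, where $J_j$ is the component of $J$ in the $j$th chaos.

Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes with continuous positive intensities $n\lambda_1,\dots,n\lambda_k$ on $K$, viewed as one marked process $\Pi$. For fixed coefficients $\beta_\Lambda$ indexed by subsets of $\{1,\dots,k\}$, put
$$J=\sum_\Lambda\beta_\Lambda M\Big(\bigcup_{j\in\Lambda}\Pi_j\Big),\qquad\zeta_i(z,\mathcal P)=\sum_{\Lambda\ni i}\beta_\Lambda\,\xi\Big(-ze_D,\bigcup_{j\in\Lambda}\mathcal P_j\Big).$$
Here $\mathcal P_1,\dots,\mathcal P_k$ are independent on $\mathbb H$, with constant intensities $l_1,\dots,l_k$. Define
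$$\Psi(l)=\sum_il_i\int_0^\infty\!\!\int_0^1\mathbb E\big[\zeta_i(z,\mathcal P)\zeta_i(z,\mathcal P^u)\big]\,du\,dz.$$
By (9), $\Psi$ is homogeneous of degree $-1-1/D$. By fact 3, it is positive unless every $\zeta_i(z,\mathcal P)$ vanishes almost surely for almost every $z$.

**Proposition C.4.** *If $t=O(n^{1/(D+1)})$, then*
$$\frac{\operatorname{Var}J}{\sigma_n^2}\to V=\int_{\partial K}a_{t_\infty}^4\Psi(\lambda_1,\dots,\lambda_k),\qquad\frac{J-\mathbb EJ}{\sigma_n}\Rightarrow N(0,V).$$

*Proof.* We have $n\varepsilon^{2D}\delta=\sigma_n^2$ and $\int_{\rho>L\delta}\psi^2\le C\delta L^{-2D-1}+o(\delta)$. So only the boundary layer contributes to fact 2. Couple the independent pieces of $(\Pi,\Pi^u)$ to those of $(\mathcal P,\mathcal P^u)$. Lemmas C.1 and C.2 and dominated convergence give the limit of the variance.

Partition $\partial K$ into $N$ pieces of area $O(1/N)$, with relative boundaries of measure zero. Extend these along normals in a collar, and arbitrarily elsewhere, to a partition of $K$ into cells $Q$. The variables $J_Q=\mathbb E[J\mid\Pi\cap Q]-\mathbb EJ$ are independent. By the Poincaré inequality,
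$$\operatorname{Var}\Big(J-\sum_QJ_Q\Big)\le\sum_Q\int_Q\mathbb E\big(\nabla_xJ-\mathbb E[\nabla_xJ\mid\Pi\cap Q]\big)^2\,d\mu.$$

Each $\zeta_i(z,\mathcal P)$ is an $L^2$-limit of bounded functions of the restrictions of $\mathcal P$ to balls. By Lemma C.2, the integrand at $x=y-\delta z\nu(y)$ is therefore $o(\varepsilon^{2D})$ whenever $y$ is interior to its piece. By dominated convergence, the right side is $o(\sigma_n^2)$.

The Poincaré inequality applied to the bounded variables $J_Q$ and $J_Q^2$, followed by Cauchy–Schwarz, gives
$$\mathbb EJ_Q^4\le C\Big(\int_Q\|\nabla_xJ\|_{L^4}^2\,d\mu\Big)^2+C\int_Q\|\nabla_xJ\|_{L^4}^4\,d\mu.$$
Since $n\delta\to\infty$, Lemma C.1 yields $\sum_Q\mathbb EJ_Q^4\le C\sigma_n^4(1/N+o(1))$. Let $N\to\infty$ slowly enough and apply Lyapunov's theorem. ∎

*Proof of Theorem 4.3.* Take $k=1$, $\lambda_1=p$ and $J=M(\Pi_1)$. Then $c_3=\Psi(1)>0$ by Lemma C.3. By (11), replacing $\Pi_1$ with $X_n$ costs $o(\sigma_n)$ in $L^1$. ∎

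## D Proofs: Properties of Magnitude Distance

*Proof of Corollary 5.1.* By (11), we may replace $X_n\cup Y_n$ with $2n$ i.i.d. points from $\bar p$, at a cost of $o(t^D\delta+b_n)$. At the same scale, $\mathcal E_{2n}(\bar p)=\mathcal E_n(p+q)$. Apply Theorem 4.2 to the three magnitudes. The denominator in the corollary has order $t^D\delta+b_n$, since $p^{-\beta}+q^{-\beta}>2(p+q)^{-\beta}$ for $\beta>0$. ∎

Near the threshold, the interior signal is much smaller than the boundary term of Theorem 4.2. The next lemma isolates it. Write $\Pi_p$ for a Poisson process of intensity $np$.

**Lemma D.1.** *If $p-q=o(\rho^{(D-1)/2})$ as $\rho\to0$, then*
$$\mathbb EM(\Pi_q)-\mathbb EM(\Pi_p)=c_2b_n\int_K\big(p^{-1-1/D}-q^{-1-1/D}\big)+o(\sigma_n+b_n).$$

*Proof.* Let $p_u=(1-u)p+uq$. Differentiating the Poisson expectation in $u$ shows that the left side equals
$$n\int_0^1\!\!\int_K\mathbb E\nabla_xM(\Pi_{p_u})\,(q-p)(x)\,dx\,du.$$
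We have $n\varepsilon^D=t^D$ and
$$\int_0^\infty(1+\rho/\delta)^{-D-1}\rho^{(D-1)/2}\,d\rho=C\delta^s.$$
By Lemma C.1, the region $\rho<\eta$ thus contributes at most $\sigma_n+b_n$ times a factor that tends to zero with $\eta$.

The region $\rho\ge\eta$ contributes $O_\eta(b_n)$. If $t_\infty<\infty$, then $b_n=o(\sigma_n)$ and we are done. Otherwise, by Lemma C.2 and dominated convergence, it contributes
$$b_nm'\int_{\rho\ge\eta}\int_0^1p_u^{-2-1/D}(q-p)\,du\,dx+o(b_n).$$
Integrate in $u$ and let $\eta\to0$. ∎

*Proof of Theorem 5.2.* Let $S_0=M(X_n)+M(Y_n)$. Let $S_1,S_2,\dots$ be the corresponding sums for independent uniform splittings of the pooled sample. All splittings have the same union, so
$$\mathbb E\hat\pi^k=\mathbb P(S_1\le S_0,\dots,S_k\le S_0).\tag{14}$$

Fix $k$. The original splitting and the $k$ random ones divide the points into $2^{k+1}$ classes. The class sizes are $n2^{-k}+O_{\mathbb P}(\sqrt n)$ and are independent of the positions. By (11), we may replace the classes with independent Poisson processes of intensity $n2^{-k}p$ or $n2^{-k}q$. This changes each $S_j$ by $O_{\mathbb P}(e_n)$.

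In the Poisson model, both halves of each random splitting have intensity $n\bar p$. Under the hypothesis of (a), Lemma D.1 therefore gives
$$\mathbb E(S_j-S_0)=c_2b_nI(p,q)+o(\sigma_n+b_n)\qquad(j\ge1).\tag{15}$$

*Part (a), $\tau=\infty$.* By (2), $\sigma_n=o(b_n)$. Then (11), (13) and (15) give $(S_1-S_0)/b_n\to c_2I(p,q)>0$ in probability. By (14), $\mathbb E\hat\pi\to0$.

*Part (a), $\tau<\infty$.* Now $e_n=o(\sigma_n)$, and Proposition C.4 applies to every linear combination of $S_0,\dots,S_k$. For $i\ne j$, merging classes puts $S_i-S_j$ in the form
$$M(\Pi_1\cup\Pi_2)+M(\Pi_3\cup\Pi_4)-M(\Pi_1\cup\Pi_3)-M(\Pi_2\cup\Pi_4).$$
All four intensities equal $np/2$ on $\partial K$. Hence
$$\frac{\operatorname{Var}(S_i-S_j)}{\sigma_n^2}\to2v^2,\qquad v^2=c'\int_{\partial K}a_{t_\infty}^4\,p^{-1-1/D},$$
where $c'$ depends only on $D$.

We claim that $c'>0$. Otherwise, for independent processes of intensity $1/2$ on $\mathbb H$ and almost every $z$,
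$$\xi(-ze_D,\mathcal P_1\cup\mathcal P_2)=\xi(-ze_D,\mathcal P_1\cup\mathcal P_3)\quad\text{almost surely}.$$
By the Mecke formula, this identity persists when almost any point is added to $\mathcal P_2$. The right side does not change, so the left side has zero add-one cost. By the Poincaré inequality it is constant. This contradicts Lemma C.3. So $c'>0$, and $v>0$ by Proposition 4.1.

By polarization, (2), (15) and the Cramér–Wold theorem,
$$\Big(\frac{S_j-S_0}{v\sigma_n}\Big)_{1\le j\le k}\Rightarrow(N_j-N_0+\mu)_{1\le j\le k},\qquad\mu=\frac{c_2\,\tau^{D+1}I(p,q)}{v},$$
where $N_0,\dots,N_k$ are independent standard normals. By (14), $\mathbb E\hat\pi^k\to\mathbb E\,\Phi(N_0-\mu)^k$ for every $k$. Thus $\hat\pi\Rightarrow\Phi(N_0-\mu)$, and the power tends to $\Phi(\Phi^{-1}(\alpha)+\mu)$.

If $\tau=0$, then $\mu=0$. If $\tau>0$, then $t_\infty=\infty$ and $a_{t_\infty}=1$. This proves (a) with $c_4=c_2/\sqrt{c'}$.

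*Part (b).* By Theorem 4.2 and (11),
$$S_1-S_0=\mathcal E_n(p)+\mathcal E_n(q)-2\mathcal E_n(\bar p)+o_{\mathbb P}(t^D\delta+b_n).$$
The boundary part of the main term is nonnegative by convexity, and the interior part is $c_2b_nI(p,q)$. Under the first hypothesis, $b_n\ge ct^D\delta$. Under the second, $a_t\ge1/2$ by Proposition 4.1, so the boundary part is at least $ct^D\delta$. In both cases the main term is at least $c(t^D\delta+b_n)$, and (14) gives $\mathbb E\hat\pi\to0$. ∎

*Proof of Corollary 6.1.* For fixed $t$, we have $1\le M(X_n\cup Y_n)\to\operatorname{Mag}_K(t)$ in probability. Corollary 5.1 then gives
$$L(q)=c_1\int_{\partial K}\Big(\sum_i\frac{t_i^Da_{t_i}^2}{\operatorname{Mag}_K(t_i)}\Big)p^{-1/D}f(q/p),\qquad f(\theta)=1+\theta^{-1/D}-2(1+\theta)^{-1/D}.$$
The derivative of $f$ is negative on $(0,\theta_D)$ and positive on $(\theta_D,\infty)$. There are densities equal to $\theta_Dp$ on $\partial K$, so the minimizers are as stated. By Proposition 4.1, the weight in parentheses is not identically zero, so $p$ is not a minimizer. Finally, a density with boundary values $\theta_Dp$ can place almost all its mass in an arbitrarily small interior ball. ∎
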